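\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Statistically Optimal Proper Learning of Gaussian Mixtures on the Line in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

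\begin{abstract}
Hypothesis selection, applied to a cover, learns a mixture of $k$ Gaussians on the line from few samples, in time exponential in $k$. It is a well-known question whether a {\em proper} learner, which must output a mixture of at most $k$ Gaussians, can avoid this exponential dependence.

We show that it can. Given $O(k/\eps^2)$ samples from an arbitrary distribution $p$, our learner finds a mixture $q$ of at most $k$ Gaussians with $\tv(p,q)\le 3\cdot\opt+\eps$, in time $\poly(k)\cdot 2^{O(\log^3(1/\eps))}$. Nothing is assumed about the means, variances or weights. The sample complexity is optimal, and we prove that the factor $3$ is optimal for proper learners of this class. Previously, Li and Schmidt ({\it COLT '17}) gave a proper learner with running time exponential in $k^4$, and Liu, Li and Moitra ({\it NeurIPS '22}) gave a polynomial-time learner that loses polylogarithmic factors in both the number of components and the error.

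The same algorithm finds, up to an additive $\eps$, the closest $k$-mixture to a given histogram. For this problem we also prove that polynomial time is impossible under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In {\em agnostic density estimation}, a learner knows a class $\Q$ of distributions and receives independent samples from an arbitrary distribution $p$. With probability at least $1-\delta$ it should output a distribution $q$ such that
\[
\tv(p,q)\le\alpha\cdot\opt+\eps,\qquad\text{where }\ \opt=\inf_{q'\in\Q}\tv(p,q').
\]
The learner is {\em proper} if $q\in\Q$.

For finite classes this is the hypothesis selection problem, which is now very well understood. Yatracos's proper learner \cite{Yat85,DL01} achieves $\alpha=3$ with $O(\log|\Q|/\eps^2)$ samples. Bousquet, Kane and Moran \cite{BKM19} showed that the best factor is $3$ for proper learners and $2$ for improper ones. Bousquet, Braverman, Efremenko, Kol and Moran \cite{BBEKM21} achieved the factor $2$ with nearly optimal sample complexity. Kale, Shaeiri and Talwar \cite{KST26} achieved it with optimal sample complexity and in time nearly linear in $|\Q|$ (see also \cite{AACS26,AAC26,Zou26}).

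\paragraph{How fast can a learner be?}
A main use of these results is to learn an infinite class by selecting from a finite cover. The size of the cover is exponential in the number of parameters. The sample complexity absorbs this, being logarithmic in the size, but the running time does not. Even a linear-time selection rule therefore yields an exponential-time learner. The leading application in \cite{BBEKM21} is to mixtures of Gaussians, and that paper names them as a class whose computational complexity is not understood.

\paragraph{Mixtures of Gaussians.}
Let $\G_k$ be the class of mixtures of at most $k$ Gaussians on $\R$, with arbitrary weights, means and variances. This class can be learned efficiently if the output may be a piecewise polynomial \cite{CDSS14a,ADLS17}. However, one usually fits a mixture in order to obtain a mixture, and the complexity of proper learning is a long-standing question \cite{Dia16,LS17,LLM22}. To our knowledge, all previous proper learners for $\G_k$ take time at least exponential in $k$, even when $p\in\G_k$ and $\eps$ is a small constant. Recovering the parameters does not help, since that requires exponentially many samples \cite{MV10}.

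\subsection{Our Results}

Our main result is a proper learner whose running time is polynomial in $k$.

\begin{theorem}\label{thm:main}
There is a deterministic learner which, for every $k\in\mathbb N$, every $\eps,\delta\in(0,1/2)$ and every distribution $p$ on $\R$, uses
\[
m=O\Bigl(\frac{k+\log(1/\delta)}{\eps^2}\Bigr)\ \text{ samples}\qquad\text{and}\qquad
\poly\bigl(k,\log(1/\delta)\bigr)\cdot2^{O(\log^3(1/\eps))}\ \text{ time},
\]
and outputs $q\in\G_k$ such that, with probability at least $1-\delta$,
\[
\tv(p,q)\le3\inf_{q'\in\G_k}\tv(p,q')+\eps .
\]
\end{theorem}

\begin{center}\footnotesize
\begin{tabular}{lllll}
 & Components & Error & Samples & Time\\\hline
\cite{SOAJ14} & $k$ & $\eps$, for $p\in\G_k$ & $\tilde O(k/\eps^2)$ & $(k/\eps)^{O(k)}$\\
\cite{LS17} & $k$ & $O(\opt)+\eps$ & $\tilde O(k/\eps^2)$ & $(k\log\frac1\eps)^{O(k^4)}+\tilde O(k/\eps^2)$\\
\cite{LLM22} & $\tilde O(k)$ & $\tilde O(\eps)$, for $\opt\le\eps$ & $\poly(k/\eps)$ & $\poly(k/\eps)$\\
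Theorem~\ref{thm:main} & $k$ & $3\cdot\opt+\eps$ & $O(k/\eps^2)$ & $\poly(k)\cdot2^{O(\log^3(1/\eps))}$
\end{tabular}
\end{center}

The number of components need not be known in advance. Given an upper bound $k$ and a tolerance $t$, the learner can achieve error $3t+\eps$ with at most $j$ components, whenever $p$ is $t$-close to a member of $\G_j$ and $j\le k$ (Section~\ref{sec:final}).

The sample complexity in Theorem~\ref{thm:main} is optimal even for $p\in\G_k$. This follows from the standard bounds for estimating a Gaussian mean and for learning a distribution on $k$ points. The approximation factor is optimal as well.

\begin{theorem}\label{thm:three}
For every $\alpha<3$ there are $k$ and $\eps>0$ such that no proper learner for $\G_k$, with any fixed number of samples, guarantees error $\alpha\cdot\opt+\eps$ with probability $1/2$.
\end{theorem}

Our algorithm solves a non-convex fitting problem to global optimality. We show that the complexity of this problem lies strictly between polynomial and exponential. A {\em histogram} is a piecewise constant density, given by rational breakpoints and values.

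\begin{theorem}\label{thm:proj}
Consider the problem of estimating $\inf_{q\in\G_k}\tv(h,q)$ to within $\eps$, given $k$, $\eps$ and a histogram $h$ of description length $N$.
\begin{enumerate}
\item[(a)] It can be solved in time $\poly(N,k)\cdot2^{O(\log^3(1/\eps))}$. A mixture that attains the infimum up to $\eps$ can be found in the same time.
\item[(b)] It cannot be solved in time $\poly(N,k,1/\eps)$, unless the Exponential Time Hypothesis fails.
\end{enumerate}
\end{theorem}

\subsection{Our Technique}

We keep the minimum-distance principle of hypothesis selection and avoid listing the cover. Up to a small error, the cumulative distribution functions of all $k$-mixtures, evaluated at the sample points, are generated by labelled binary trees with few possible labels. The score of a mixture is approximated by a sum of local terms on its tree. Dynamic programming then finds the best of these exponentially many candidates.

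The labels are short for two reasons. A random cut rarely passes through a narrow Gaussian. Also, the Gaussians that enter an interval from outside have a joint effect described by polylogarithmically many numbers, however many of them there are. No step increases the number of components, so the output is proper.

\subsection{Additional Discussion of the Model}

\paragraph{What remains open.}
We do not obtain a learner with running time $\poly(k,1/\eps)$. Theorem~\ref{thm:proj}(b) shows that the optimization problem behind our learner has no such algorithm. It does not exclude a different learner that is polynomial in both parameters, either with the factor $3$ or for $p\in\G_k$. We also do not claim that the exponent $\log^3(1/\eps)$ is optimal.

\paragraph{The dimension.}
We work on the line, where the difficulty comes entirely from properness. In high dimension, even improper learning of general Gaussian mixtures is subject to statistical-query lower bounds that are exponential in $k$ \cite{DKS17}.

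\paragraph{Computational model.}
We count arithmetic operations, comparisons and evaluations of the Gaussian distribution function $\Phi$. Values of $\Phi$ enter the cost that we minimize in a Lipschitz way, so $O(\log(m/\eps))$ bits of each suffice. On rational inputs the algorithms thus run on a Turing machine with polynomial overhead.

\subsection{Additional Related Work}

Proper learners for Gaussian mixtures based on hypothesis selection appear in \cite{DK14,SOAJ14}. Li and Schmidt \cite{LS17} minimize a distance defined by unions of intervals, using solvers for polynomial inequalities. Polynomial time is achieved in \cite{BSZ15,LLM22} by allowing more components. For moment methods for location mixtures, see \cite{WY20,TH26}.

Several of our ingredients are classical. The statistical reduction is a form of Yatracos's argument \cite{Yat85,DL01}, with a tube around the empirical distribution function as in the taut string method \cite{DKo01}. Random cuts followed by dynamic programming come from Arora's approximation scheme \cite{Aro98}. Passing local expansions down a tree comes from the fast multipole method \cite{GR87}. Sparsifying a mixture by Carath\'eodory's theorem is standard, see \cite{GV01}. The proof of Theorem~\ref{thm:three} adapts the hidden perturbations of \cite{CDSS14b,BKM19,AACS26}. Finally, the natural geometry of the pairs $(\mu,\sigma)$ is hyperbolic, and Theorem~\ref{thm:proj} was suggested in part by the quasi-polynomial bounds for problems in the hyperbolic plane \cite{Kis20}.

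\section{Proof Overview}\label{sec:overview}

\subsection{A Score for Mixtures}
Let $x_1\le\dots\le x_m$ be the sorted sample. If $q$ is close to $p$, its distribution function should rise by about $1/(m+1)$ between consecutive sample points. We score $q$ by the total discrepancy of these increments, after forgiving a deviation of $\eps/k$ in each value of the distribution function. This allowance absorbs the sampling noise. It costs only $O(\eps)$, because two members of $\G_k$ cross $O(k)$ times. A mixture of nearly minimal score is then a $3$-approximation (Section~\ref{sec:reduction}).

\subsection{Mixtures as Trees}
Split the sample at a random point in the middle third of its range, and recurse. Attach each component of an optimal mixture to the node at which its effective support is first cut. Apart from an $O(\eps)$ fraction of the weight, each component is at least a $\poly(\eps)$ fraction as wide as its node.

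Now consider a node. The components of its ancestors reach it through its endpoints, so they can vary quickly only near those endpoints. Let $L=\log(1/\eps)+\log\log m$. The sum of these components is close to a piecewise polynomial with $O(L)$ pieces, degree $O(L)$, and $O(L)$ bits per coefficient. This leaves $2^{O(L^3)}$ possible shapes for the {\em message} that the node receives.

\paragraph{Polynomial dependence on $k$.}
An error of $\eps/m$ at each node would require $L\approx\log(m/\eps)$. We describe each message with {\em relative} precision instead. The magnitudes of all messages sum to $\poly(1/\eps)\cdot\log m$, even if the tree is very deep. The sample size therefore enters $L$ only through $\log\log m$.

\subsection{Hardness}
A histogram that alternates rapidly between two functions charges a mixture exactly for leaving the band between them. We take a narrow band around a designed mixture with $k$ components, so that each component can only move slightly. The small motions of a few wide components are the variables of a constraint satisfaction problem. Narrower components carry linear combinations of these variables to chosen points. Very narrow components then forbid individual values there, through a second-order effect.

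\section{Preliminaries}

\subsection{Notation}
Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. We identify distributions with their densities when these exist, and $\log$ is to base $2$.

Fix reals $x_1\le\dots\le x_m$, with ties allowed, and put $x_0=-\infty$ and $x_{m+1}=\infty$. The $i$th {\em gap} is $(x_{i-1},x_i)$. For a finite measure $g$, define $C(g)\in\R^m$ by $C(g)_i=g((-\infty,x_i])$. For $e\in\R^m$ let
\[
\|e\|=\sum_{i=1}^{m+1}|e_i-e_{i-1}|,\qquad\text{where } e_0=e_{m+1}=0 .
\]
The positive increments of $e$ sum to $\|e\|/2$. For densities $q,q'$, the quantity $\|C(q)-C(q')\|$ is the $\ell_1$ distance between their masses on the gaps, so it is at most $2\tv(q,q')$.

A {\em range} is a set $v=[a,b]\subseteq[m]$ of consecutive indices. Its {\em hull} is $[x_a,x_b]$ and its {\em length} is $\ell_v=x_b-x_a$. A function $e$ on the hull defines the vector with entries $e(x_i)$ for $i\in v$ and $0$ elsewhere. If $e$ is absolutely continuous and $x$ is any point of the hull, then
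\begin{equation}\label{eq:norm}
\|e\|\le2|e(x)|+2\int_{x_a}^{x_b}|e'| .
\end{equation}
We write $e|_v$ for the vector $e$ with its entries outside $v$ set to zero. Note that $\|e|_v\|\le\|e\|$.

\subsection{Two Known Facts}

\begin{fact}[\cite{KMV10}]\label{fact:zeros}
A nonzero linear combination of $j$ Gaussian densities with distinct variances has at most $2(j-1)$ zeros.
\end{fact}

Sign changes persist under small perturbations, so the same bound holds for sign changes with no condition on the variances. Hence the difference of two members of $\G_k$ changes sign at most $4k-2$ times. A constant is a limit of rescaled wide Gaussians, so a member of $\G_k$ minus a constant changes sign at most $2k$ times.

\begin{fact}[VC inequality, see \cite{DL01}]\label{fact:vc}
There is a constant $C_0\ge4$ such that the following holds for $m\ge C_0(k+\log(1/\delta))/\eps^2$ independent uniform points in $[0,1]$. With probability at least $1-\delta$, every union of at most $k$ intervals has empirical measure within $\eps/4$ of its length.
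\end{fact}

\section{A Fitting Problem from Density Estimation}\label{sec:reduction}

Let $u_i=i/(m+1)$. For $\lambda\in[0,1]$, define the {\em score} of a density $q$ by
\[
J_\lambda(q)=\tfrac12\min_{\|y\|_\infty\le\lambda}\|C(q)-u-y\| .
\]
The following theorem is proved in Section~\ref{sec:dp}.

\begin{theorem}\label{thm:fit}
Given $x_1\le\dots\le x_m$, $k$, $\lambda$ and $\eps\in(0,1/2)$, one can deterministically find $q\in\G_k$ with $J_\lambda(q)\le\inf_{q'\in\G_k}J_\lambda(q')+\eps$, in time $\poly(m,k)\cdot2^{O(\log^3(1/\eps))}$.
\end{theorem}

Two lemmas reduce learning to this problem. The first says that densities with low scores are close, provided that they cross few times.

\begin{lemma}\label{lem:compare}
Let $q,q'$ be densities. Suppose that $t_1<\dots<t_r$ cut $\R$ into intervals, on each of which $q-q'$ is nonnegative or nonpositive. Then
\[
\tv(q,q')\le J_\lambda(q)+J_\lambda(q')+\frac r{m+1}+2\lambda(r+1).
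\]
\end{lemma}

\begin{proof}
Let $a_j=|\{i\in[m]:x_i\le t_j\}|$, and put $a_0=0$ and $a_{r+1}=m$. For $0\le j\le r$, the $j$th interval is covered, up to a null set, by the gaps indexed by $\{a_j+1,\dots,a_{j+1}+1\}$. The sizes of these $r+1$ blocks sum to $m+1+r$.

Let $A$ be the union of the intervals on which $q\ge q'$, let $r_A$ be their number, and let $S$ be the union of their blocks. Write $C(q)=u+y+z$ with $\|y\|_\infty\le\lambda$ and $\|z\|=2J_\lambda(q)$. The set $S$ consists of at most $r_A$ runs of consecutive indices. Summing increments over $S$ gives
\[
q(A)\le\frac{|S|}{m+1}+2\lambda r_A+J_\lambda(q).
\]
Add the corresponding bound for $q'(\R\setminus A)$, and use $\tv(q,q')=q(A)+q'(\R\setminus A)-1$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $m$ be as in Fact~\ref{fact:vc}, let $x_1\le\dots\le x_m$ be a sorted sample from $p$, and let $\lambda=\eps/k$. With probability at least $1-\delta$, every density $q$ satisfies $J_\lambda(q)\le\tv(p,q)+\eps$.
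\end{lemma}

\begin{proof}
Generate $x_i$ by applying the quantile function of $p$ to $U_i$, where $U_1<\dots<U_m$ is a sorted uniform sample. Put $U_0=0$ and $U_{m+1}=1$. The $p$-mass of the $i$th gap is at most $U_i-U_{i-1}$, even if $p$ has atoms. Therefore
\[
\tfrac12\|C(q)-U\|=\sum_i\bigl(q(\text{gap}_i)-(U_i-U_{i-1})\bigr)_+\le\tv(p,q).
\]
Let $e=U-u$, and assume the event of Fact~\ref{fact:vc}. Take any $0=i_0<i_1<\dots<i_j\le m$ with $j\le k$. Grouping the terms by sign gives
\begin{equation}\label{eq:osc}
\sum_{l=1}^j|e_{i_l}-e_{i_{l-1}}|\le2\cdot\frac\eps4+\frac1{m+1}\le\eps .
\end{equation}
Set $z_0=0$. For $i\in[m]$, set $z_i=z_{i-1}$ if $|e_i-z_{i-1}|\le\lambda$, and $z_i=e_i$ otherwise. Each jump exceeds $\eps/k$. By \eqref{eq:osc}, there are fewer than $k$ jumps and their total size is at most $\eps$. Thus $\|z\|\le2\eps$. The vector $y=e-z$ satisfies $\|y\|_\infty\le\lambda$ and $C(q)-u-y=C(q)-U+z$, which proves the lemma.
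\end{proof}

\section{Solving the Fitting Problem}\label{sec:dp}

We prove Theorem~\ref{thm:fit} with error $O(\eps)$, which suffices. Assume that $1/\eps$ is an integer and is at least $20$. Let $T=\lceil\sqrt{2\ln(1/\eps)}\rceil$, so that $\Phi(-T)\le\eps$. Let $R$ be the least power of two that is at least $T/\eps$, and put
\[
\eta=\frac{\eps}{R\lceil\log 2m\rceil},\quad M=\frac{k+m}\eps,\quad B=\lceil e^{2T^2}\rceil,\quad
r=\Bigl\lceil\log\frac{2B}\eta\Bigr\rceil,\quad D=2r\log R,\quad D'=2D+2 .
\]
With $L=\log(1/\eta)$, we have $r=O(L)$ and $D=O(L^2)$.

\subsection{Gaussians Seen from Outside}

Let $I$ be an interval of length $\ell>0$. Cut it at the points at distance $\ell/2,\ell/4,\dots,\ell/R$ from each of its endpoints. This gives $2\log R$ pieces. Let $\cP(I)$ be the $D$-dimensional space of functions which, on each piece $K$ with midpoint $x_K$, have the form
\[
\sum_{j<r}b_{K,j}\Bigl(\frac{x-x_K}{|K|}\Bigr)^j .
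\]
We call the numbers $b_{K,j}$ the {\em coefficients}.

\begin{lemma}\label{lem:poly}
Suppose that $t$ is not in the interior of $I$, that $|\tau|\le T$, and that $0<s\ell\le R$. Then $\varphi(\tau+s(x-t))$ is within $\eta$, uniformly on $I$, of a member of $\cP(I)$ with coefficients in $[-B,B]$.
\end{lemma}

\begin{proof}
Fix a piece $K$. For complex $x$ with $|x-x_K|\le|K|$, write $s(x-t)=\xi+\mathrm i\zeta$. Then
\[
|\varphi(\tau+s(x-t))|\le\exp\bigl(\tfrac12(\zeta^2-(\tau+\xi)^2)\bigr).
\]
If $K$ is one of the two end pieces, then $|\zeta|\le s\ell/R\le1$. Otherwise $|x_K-t|\ge\frac32|K|$, so $\zeta^2\le\frac45\xi^2$, and $\frac45\xi^2-(\tau+\xi)^2\le4\tau^2$. In both cases the function is bounded by $B$ on the disc. By Cauchy's estimate, its Taylor coefficients in the variable $(x-x_K)/|K|$ are bounded by $B$. On $K$ this variable is at most $\frac12$ in absolute value, so the remainder after $r$ terms is at most $2B\cdot2^{-r}\le\eta$.
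\end{proof}

\subsection{Labelled Trees}

A {\em tree} is a binary tree of ranges whose root is $[1,m]$ and whose leaves are the singletons. An internal node $[a,b]$ has children $[a,c]$ and $[c+1,b]$ for some $c$, and its {\em anchor} is $x_c$. The anchor of a leaf $\{c\}$ is $x_c$. Each node $v=[a,b]$ has two finite lists, determined by its range and anchor.

\paragraph{Local mixtures.}
The list $\cL_v$ consists of the measures with distribution function
\[
w\sum_{j=1}^{D'}\alpha_j\,\Phi\bigl(\tau_j+s_j(x-x_c)\bigr).
\]
Here $w\in\frac1M\Z\cap[0,1]$, the $\alpha_j$ are nonnegative multiples of $\eps/D'$ that sum to $1$, and $\tau_j\in\eta\Z\cap[-T,T]$. If $\ell_v>0$, then $s_j\ell_v\in\eta\Z\cap(0,R]$. If $\ell_v=0$, then $s_j=s_\infty$, which is $2T$ divided by the least positive distance between two of the $x_i$ (or $1$, if all the $x_i$ coincide). Only components of positive weight are counted.

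For a measure $g$ of mass $w$, its {\em truncation} $C^v(g)\in\R^m$ has entries $0$ for $i<a$, entries $C(g)_i$ for $i\in v$, and entries $w$ for $i>b$.

\paragraph{Messages.}
The list $\cM_v$ consists of the functions on the hull of the form
\[
x\mapsto\beta+\frac{S}{\ell_v}\int_{x_a}^xP .
\]
Here $\beta\in\frac1M\Z\cap[0,1]$, $S\in\frac1M\Z\cap[0,R]$, and $P\in\cP([x_a,x_b])$ has coefficients in $\eta\Z\cap[-B,B]$. If $\ell_v=0$, the messages are the constants $\beta$. Both lists have size at most $M^2\cdot2^{O(L^3)}$.

\paragraph{The cost.}
A {\em labelled tree} consists of a tree, labels $g_v\in\cL_v$ and $o_v\in\cM_v$ at each node, and a vector $z\in(\frac1M\Z\cap[-3,3])^m$. We require that $o_{\rm root}=0$, and that the $g_v$ have total mass $1$ and at most $k$ components in all. Its {\em mixture} is $q=\sum_vg_v\in\G_k$.

Let $W_v$ be the total mass of the local mixtures in the subtree of $v$. If $v$ has left child $v_0$ and right child $v_1$, define the inconsistencies
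\begin{equation}\label{eq:e}
e_{v_0}=\bigl(o_v+C(g_v)\bigr)\big|_{v_0}-o_{v_0},\qquad
e_{v_1}=\bigl(o_v+C(g_v)+W_{v_0}\bigr)\big|_{v_1}-o_{v_1}.
\end{equation}
At a leaf $v=\{i\}$, let $\hat C_i=(o_v+C(g_v))_i$. The cost of the labelled tree is
\begin{equation}\label{eq:cost}
\cost=\|z\|+2\sum_{i}\bigl(|\hat C_i-u_i-z_i|-\lambda\bigr)_++E,
\end{equation}
where
\[
E=\sum_{v\ne{\rm root}}\|e_v\|+\sum_v\|C(g_v)-C^v(g_v)\| .
\]

\begin{lemma}\label{lem:sound}
Every labelled tree, with mixture $q$, satisfies $\|C(q)-\hat C\|\le E$ and $2J_\lambda(q)\le\cost$.
\end{lemma}

\begin{proof}
Fix $i$, and sum the $i$th entries of \eqref{eq:e} along the path from the root to $\{i\}$. The messages telescope, and the terms $W_{v_0}$ account exactly for the nodes to the left of $i$. Hence
\[
\sum_vC^v(g_v)=\hat C+\sum_{v\ne{\rm root}}e_v ,
\]
which gives the first assertion. Next, write $\hat C-u-z=y+d$, with $\|y\|_\infty\le\lambda$ and $|d_i|=(|\hat C_i-u_i-z_i|-\lambda)_+$. Then $\|C(q)-u-y\|\le E+\|z\|+\|d\|\le\cost$.
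\end{proof}

\subsection{Every Mixture Has a Cheap Tree}

\begin{lemma}\label{lem:complete}
For every $q^\star\in\G_k$ there is a labelled tree with $\cost\le2J_\lambda(q^\star)+O(\eps)$.
\end{lemma}

We construct the tree, the local mixtures and the messages in three claims. The {\em window} of a Gaussian with mean $\mu$ and standard deviation $\sigma$ is $[\mu-T\sigma,\mu+T\sigma]$. The Gaussian {\em belongs} to a node $v$ if its window contains the anchor of $v$, contains no $x_i$ with $i\notin v$, and $\ell_v\le R\sigma$. Its distribution function is then $\Phi(\tau+s(x-x_c))$, with $|\tau|\le T$ and $s\ell_v\le R$.

\begin{claim}\label{cl:tree}
There are a tree and a mixture $q'\in\G_k$ with the following properties.
\begin{enumerate}
\item The length of each child is at most $\frac23$ of the length of its parent.
\item Each component of $q'$ belongs to some node, and its weight is a multiple of $1/M$.
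\item $\|C(q')-C(q^\star)\|=O(\eps)$.
\end{enumerate}
\end{claim}

\begin{proof}
If the window of a component of $q^\star$ contains none of the $x_i$, translate the component until its window first touches one. Before and after the translation, its vector $C(\cdot)$ is within $4\eps$ of the same $0$--$1$ step vector. These translations change $C(q^\star)$ by at most $8\eps$ in total.

Build the tree at random. A node of positive length is split at a uniform point in the middle third of its hull. A node of length zero is split arbitrarily. This gives the first property.

Assign each component to the smallest node $v$ that contains all $i$ with $x_i$ in its window. The window contains the anchor of $v$: either $v$ is a leaf, or the window contains points of both children. So the component belongs to $v$ unless $\ell_v>R\sigma$, in which case we call it bad.

Given that a node of length $\ell>R\sigma$ contains all the indices in the window, its cut separates them with probability at most $2T\sigma/(\ell/3)$. Lengths shrink by a factor of at least $\frac32$ along a path. These conditional probabilities therefore sum to at most $18T/R\le18\eps$. Fix a tree in which the bad components have total weight at most $18\eps<1$. Move their weight to a good component, and round the weights to multiples of $1/M$ that sum to $1$. This changes $C(\cdot)$ by at most $36\eps+k/M=O(\eps)$.
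\end{proof}

Fix this tree. Write $q'=\sum_vg'_v$, where the components of $g_v'$ belong to $v$, and let $w_v$ be the mass of $g'_v$.

\begin{claim}\label{cl:local}
For each $v$ there is $g_v\in\cL_v$, of mass $w_v$ and with no more components than $g'_v$, such that $\|C(g_v)-C^v(g_v)\|$ and $\|C(g_v)-C(g'_v)\|$ are both $O(\eps w_v)$.
\end{claim}

\begin{proof}
Let $v=[a,b]$ have anchor $x_c$, and suppose first that $\ell_v>0$. For a component with parameters $(\tau,s)$, let $P^-$ and $P^+$ be the approximations given by Lemma~\ref{lem:poly} on $[x_a,x_c]$ and $[x_c,x_b]$. If one of these intervals is a point, we omit it. Associate with the component the vector
\[
\bigl(1,\ \Phi(\tau),\ sP^-,\ sP^+\bigr),
\]
which lies in a space of dimension at most $D'$. By Carath\'eodory's theorem for cones, we can reweight the components so that at most $D'$ have positive weight and the weighted sum of the vectors is unchanged. This preserves the mass, and the value of the distribution function at $x_c$. It changes the density on the hull by at most $2w_v\eta R/\ell_v$. By \eqref{eq:norm}, the truncation changes by at most $4\eps w_v$.

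Next, round each $\tau$ to a multiple of $\eta$, and round each $s\ell_v$ {\em up} to a multiple of $\eta$. For a component of unit weight, the value at $x_c$ changes by at most $\eta$, and the density on the hull by at most $(1+2R)\eta/\ell_v$. By \eqref{eq:norm}, its truncation changes by $O(\eps)$. Finally, round the positive relative weights to multiples of $\eps/D'$ that sum to $1$. The result is a measure $g_v\in\cL_v$ with
\begin{equation}\label{eq:trunc}
\|C^v(g_v)-C^v(g_v')\|=O(\eps w_v).
\end{equation}
If $\ell_v=0$, we do the same with the vectors $(1,\Phi(\tau))$, and replace each $s$ by $s_\infty$. Again \eqref{eq:trunc} holds.

For $i<a$, each original component has $\tau+s(x_i-x_c)<-T$ and $x_i<x_c$. After the rounding this expression is at most $-T+\eta$, because $s$ was increased or replaced by $s_\infty$. So for $i<a$ the entries of $C(g_v)$ and $C(g_v')$ are monotone and at most $2\eps w_v$. The situation for $i>b$ is symmetric. Each of these two vectors is therefore within $8\eps w_v$ of its truncation, and the claim follows from \eqref{eq:trunc}.
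\end{proof}

\begin{claim}\label{cl:message}
For these local mixtures there are messages $o_v\in\cM_v$, with $o_{\rm root}=0$, such that $\sum_v\|e_v\|=O(\eps)$.
\end{claim}

\begin{proof}
Let $O_v$ be the sum of $C^{v'}(g_{v'})|_v$ over the nodes $v'$ outside the subtree of $v$. Then $O_{\rm root}=0$, and with these ideal messages both expressions in \eqref{eq:e} vanish. For any choice of the $o_v$ we thus have $\sum_v\|e_v\|\le3\sum_v\|o_v-O_v\|$.

If $\ell_v=0$, then $O_v$ is constant on $v$, and rounding it gives $\|o_v-O_v\|\le2/M$. Suppose that $v=[a,b]$ has $\ell_v>0$. On the hull, $O_v$ is a constant plus the distribution functions of the local mixtures at the strict ancestors of $v$. Let $S_v$ be the sum, over the components of these mixtures, of the weight times $s\ell_v$. Each such component has $s\ell_v\le R$, so $S_v\le R$. No anchor of a strict ancestor lies in the interior of the hull. By Lemma~\ref{lem:poly}, there is $P\in\cP([x_a,x_b])$ with coefficients in $[-B,B]$ such that
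\[
\Bigl|O_v'-\frac{S_v}{\ell_v}P\Bigr|\le\frac{\eta S_v}{\ell_v}\qquad\text{on the hull.}
\]
Round $S_v$ up to a multiple $S$ of $1/M$, and scale $P$ down so that the product is unchanged. Round the coefficients to multiples of $\eta$, which changes $P$ by at most $2\eta$ pointwise. Round $O_v(x_a)\in[0,1]$ to a multiple $\beta$ of $1/M$. By \eqref{eq:norm}, the resulting message satisfies
\[
\|o_v-O_v\|\le\frac2M+6\eta\Bigl(S_v+\frac1M\Bigr).
\]

There are fewer than $2m$ nodes, so the terms involving $1/M$ sum to $O(\eps)$. It remains to bound $\sum_vS_v$. The nodes $j$ levels below a node $v'$ have hulls with disjoint interiors. There are at most $m$ of them, and each has length at most $(2/3)^j\ell_{v'}$. The total length of all descendants of $v'$ is thus at most
\[
\ell_{v'}\sum_{j\ge1}\min\{1,m(2/3)^j\}=O(\ell_{v'}\log2m).
\]
Every component at $v'$ has $s\ell_{v'}\le R$, and the weights of all components sum to $1$. Hence $\eta\sum_vS_v=O(\eta R\log2m)=O(\eps)$.
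\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The three claims give a tree and labels with $E=O(\eps)$ and $\|C(q)-C(q^\star)\|=O(\eps)$. By Lemma~\ref{lem:sound}, $\|\hat C-C(q^\star)\|=O(\eps)$. Let $y$ attain the minimum that defines $J_\lambda(q^\star)$. Obtain $z$ by rounding the entries of $\hat C-u-y$, which lie in $[-2,3]$, to multiples of $1/M$. Then
\[
\cost\le\|\hat C-u-y\|+4m/M+E\le2J_\lambda(q^\star)+O(\eps).\qedhere
\]
\end{proof}

\subsection{Finding the Cheapest Tree}

\begin{tcolorbox}
\begin{center}{\bf The Fitting Algorithm}\end{center}
A {\em state} consists of a range $v=[a,b]$, a message $o_v$, the mass $W_v$, the number of components in the subtree of $v$, and the values $z_a$ and $z_b$. Process the ranges in order of increasing size.
\begin{enumerate}
\item If $v=\{i\}$, the value of a state is the minimum, over the $g_v\in\cL_v$ with the prescribed mass and number of components, of
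\[
2\bigl(|\hat C_i-u_i-z_i|-\lambda\bigr)_++\|C(g_v)-C^v(g_v)\| .
\]
\item Otherwise, go over all $c\in[a,b-1]$, all $g_v\in\cL_v$, and all pairs of states for $v_0=[a,c]$ and $v_1=[c+1,b]$ that produce the prescribed mass, number of components, $z_a$ and $z_b$. The value is the minimum of the sum of the two children's values and
\[
|z_{c+1}-z_c|+\|e_{v_0}\|+\|e_{v_1}\|+\|C(g_v)-C^v(g_v)\| .
\]
\item Among the states for $[1,m]$ with message $0$, mass $1$ and at most $k$ components, minimize the value plus $|z_1|+|z_m|$. Trace back the choices and output $q=\sum_vg_v$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
The algorithm charges each term of \eqref{eq:cost} exactly once, and a subtree affects the other terms only through its state. It therefore finds a labelled tree of minimum cost. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, its output satisfies $J_\lambda(q)\le\inf_{q'\in\G_k}J_\lambda(q')+O(\eps)$.

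The number of states and the time spent on each are $\poly(m,k,1/\eps)\cdot2^{O(L^3)}$. Finally,
\[
L^3=O\bigl(\log^3(1/\eps)+(\log\log4m)^3\bigr)=O\bigl(\log^3(1/\eps)+\log 2m\bigr).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:proj}(a)}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m$ as in Fact~\ref{fact:vc} and $\lambda=\eps/k$, and let $q$ be given by Theorem~\ref{thm:fit}. Assume the event of Lemma~\ref{lem:sample}, and let $q^\star\in\G_k$. Then $J_\lambda(q^\star)\le\tv(p,q^\star)+\eps$ and $J_\lambda(q)\le\tv(p,q^\star)+2\eps$. Lemma~\ref{lem:compare}, applied with at most $4k-2$ cut points, gives
\[
\tv(p,q)\le\tv(p,q^\star)+J_\lambda(q^\star)+J_\lambda(q)+9\eps\le3\,\tv(p,q^\star)+12\eps .
\]
Take the infimum over $q^\star$ and rescale $\eps$.
\end{proof}

\paragraph{An unknown number of components.}
Keep the same $m$ and $\lambda$, and run the fitting algorithm with $1,2,\dots,k$ components. Return the first output whose score, the value of a linear program, is at most $t+2\eps$. If $p$ is $t$-close to some $q^\star\in\G_j$, this happens by step $j$. The calculation above bounds the error by $3t+12\eps$.

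\begin{proof}[Proof of Theorem~\ref{thm:proj}(a)]
By the remarks after Fact~\ref{fact:zeros}, Lemma~\ref{lem:compare} applies to $h$ and any $q\in\G_k$ with $O(Nk)$ cut points. Take $\lambda=0$ and a sufficiently large $m=O(Nk/\eps)$, and choose the $x_i$ so that $C(h)=u$. Then $J_0(h)=0$, and $J_0(q)\le\tv(h,q)\le J_0(q)+\eps$ for all $q\in\G_k$. Apply Theorem~\ref{thm:fit} and rescale $\eps$.
\end{proof}

\section{Optimality of the Approximation Factor}

We prove Theorem~\ref{thm:three}. Notation in this section and the next is local. Fix $\gamma>0$ with $\alpha(1+\gamma)+\gamma<3-4\gamma$. The samples will appear to come from $n$ distant pairs of Gaussians, and the learner will have only $2n-1$ components. It has to merge a pair, and it cannot tell which pair is the right one.

\paragraph{One pair.}
For small $a>0$, let $f_0(x)=\frac12\varphi(x-a)+\frac12\varphi(x+a)$, and let $b=\inf_{G\in\G_1}\tv(f_0,G)$. Since $f_0=\varphi\cdot e^{-a^2/2}\cosh(ax)$, we have $b\le\tv(f_0,\varphi)=O(a^2)$. The characteristic function of any Gaussian satisfies $|\hat G(1)|^4-|\hat G(2)|=0$. For $f_0$ this difference is $e^{-2}\sin^4a$. Hence $b=\Omega(a^4)$.

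Choose a Gaussian $G$ with $b':=\tv(f_0,G)\le(1+\gamma)b$. Its mean and standard deviation are within $O(a^2)$ of $0$ and $1$. Thus $f_0/G=1+O(a)$ on $|x|\le a^{-1/2}$, and $G$ has mass $e^{-\Omega(1/a)}$ elsewhere. We can therefore fix $a$ so small that
\begin{equation}\label{eq:smallset}
\int_A(G-f_0)_+\le\gamma b\qquad\text{whenever } G(A)\le b' .
\end{equation}

\paragraph{A hidden perturbation.}
Partition $\R$ into $N$ intervals of equal mass under $\min(f_0,G)$. Identify each interval with a circle, using the conditional distribution function of $G$. In each, independently choose a uniformly random arc of $G$-mass $(1-b')/N$. Let $A$ be the complement of the union of the arcs, so that $G(A)=b'$. Define $p_0$ to be $G$ restricted to $\R\setminus A$, plus $N$ atoms of mass $b'/N$ at independent draws from $(f_0-G)_+/b'$. By \eqref{eq:smallset}, it always holds that
\begin{equation}\label{eq:p0}
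\tv(p_0,G)=b',\qquad\tv(p_0,f_0)=b'+\int_{\R\setminus A}(G-f_0)_+\ge(2-\gamma)b .
\end{equation}
The distribution $p_0$ is a mixture of $2N$ independent random parts, with fixed weights of at most $1/N$. So $m$ samples come from distinct parts except with probability $m^2/N$. Also $\mathbb Ep_0\to f_0$ in total variation as $N\to\infty$, because $\min(1,f_0/G)$ is bounded and continuous. For fixed $m$, the law of $m$ samples from the random $p_0$ thus converges to $f_0^{\otimes m}$.

\paragraph{Many pairs.}
Fix $n\ge20/\gamma$, let $k=2n-1$, and let $f=\frac1n\sum_{i=1}^nf_0(\cdot-i\Lambda)$.

\begin{claim}\label{cl:merge}
If $\Lambda$ is large enough, then $\tv(f,q)\ge(1-\gamma)b/n$ for all $q\in\G_k$.
\end{claim}

\begin{proof}
Take a sequence of counterexamples with $\Lambda\to\infty$. Pass to a subsequence along which the weights converge, and along which, for each $i$, each component shifted by $-i\Lambda$ converges vaguely. Each limit is a Gaussian, a point mass or zero. A component has a nonzero limit for at most one $i$. So for some $i$ the shifted mixture converges to $wG'$, where $w\ge0$ and $G'$ is a Gaussian or a point mass. Testing against compactly supported functions shows that $\liminf\tv(f,q)$ is at least the mass of the positive part of $f_0/n-wG'$, and at least the mass of its negative part. The former is at least $b/n$ if $w\le1/n$, and the latter is at least $b/n$ if $w\ge1/n$. This is a contradiction.
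\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\eps=\gamma b/n$. Choose $i\in[n]$ uniformly, and obtain $p$ from $f$ by replacing the $i$th copy of $f_0$ with a copy of $p_0$. Replacing it with $G$ gives a member of $\G_k$, so $\opt\le(1+\gamma)b/n$. Let $I_i$ be the interval of length $\Lambda$ centered at $i\Lambda$. The triangle inequality on $I_i$ and on its complement gives, for every $q$,
\[
\tv(p,q)\ge\tv(p,f)+\tv(f,q)-|f-q|(I_i)-|p-f|(\R\setminus I_i).
\]
The expectation of the last term tends to $0$ as $\Lambda\to\infty$, uniformly in $N$. Fix $\Lambda$ so that Claim~\ref{cl:merge} holds and this term is at most $\gamma b/n$ with probability $0.9$.

Now fix a learner, and take $N$ so large that the joint law of $i$ and the sample is within $0.1$ of a product law. Under a product law the output $q$ is independent of $i$, so $|f-q|(I_i)\le\frac{20}n\tv(f,q)$ with probability at least $0.9$. By \eqref{eq:p0} and Claim~\ref{cl:merge}, with probability at least $0.7$,
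\[
\tv(p,q)\ge\bigl((2-\gamma)+(1-\gamma)^2-\gamma\bigr)\frac bn\ge(3-4\gamma)\frac bn>\alpha\cdot\opt+\eps .
\]
Hence the learner fails with probability at least $0.7$ on some fixed $p$.
\end{proof}

\section{Optimal Fitting Is Not in Polynomial Time}

We prove Theorem~\ref{thm:proj}(b). The Exponential Time Hypothesis implies that, for some $c_0>0$, $3$-colorability of graphs on $V$ vertices cannot be decided in time $O(2^{c_0V})$ \cite{IPZ01}.

Fix an integer $\kappa$ and let $d=3\kappa$. Split the vertices into $d$ nearly equal groups, and let $n=3^{\lceil V/d\rceil}$. Encode a coloring of group $a$ by $y_a\in\{0,\dots,n-1\}$. Colorability then amounts to a system of constraints of the form $\ell(y)\in S_\ell$. There is one constraint with $\ell(y)=y_a$ for each $a$, and one with $\ell(y)=y_a+y_b/n$ for each $a<b$. Each $S_\ell$ is a subset of $\frac1n\Z\cap[0,n]$, which we may assume to be nonempty.

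Asymptotic notation in this section refers to $n\to\infty$, and $n$ is assumed large. Implied constants may depend on $\kappa$, but {\em no exponent of $n$ depends on $\kappa$}.

\paragraph{Notation.}
A {\em sum} is a finite sum of {\em terms} $Ae^{-z^2/2}$, where $A>0$ and $z=(x-\mu)/\sigma$. We call $\mu$ the center and $\sigma$ the width. A term with $A=1$ is a {\em spike}. A term is {\em $\delta$-close} to a spike if it equals $e^{P(z)}$ times the spike, where $P$ has degree at most $2$ and coefficients in $[-\delta,\delta]$.

A {\em tangent vector} to a sum of spikes $f=\sum_je^{-z_j^2/2}$ is a function $F=\sum_jP_j(z_j)e^{-z_j^2/2}$ with $\deg P_j\le2$. Let $|F|$ be the largest absolute value of a coefficient, and let $f^F=\sum_je^{P_j(z_j)-z_j^2/2}$. If $f$ has $O(1)$ terms and $|F|\le1/10$, then $f^F$ is a sum and
\begin{equation}\label{eq:lin}
f^F=f+F+O(|F|^2)\quad\text{uniformly on }\R .
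\end{equation}

\subsection{Carrying Linear Forms to Points}

Let $f_1=\sum_{j=1}^\kappa e^{-(x-j)^2/2}$. Its tangent vectors have $d$ coefficients, which we identify with $y_1,\dots,y_d$. Up to a positive factor, a tangent vector is $\sum_jQ_j(x)e^{jx}$ with $\deg Q_j\le2$. By Rolle's theorem, a nonzero one has at most $d-1$ real zeros.

Place equally spaced points in $[0,1]$, with spacing $2\Delta\le1/5$, and give each constraint $\ell$ its own block $t_0<\dots<t_d$ of consecutive points. There are numbers $\psi_0,\dots,\psi_d$ of alternating signs, with $1\le|\psi_j|\le O(1)$, such that
\begin{equation}\label{eq:psi}
\sum_j\psi_jF_1(t_j)=\ell(F_1)\qquad\text{for every tangent vector $F_1$ to $f_1$.}
\end{equation}
Indeed, evaluations at any $d$ points form a basis of the dual space. So \eqref{eq:psi} has a bounded solution, and the homogeneous system has a nonzero solution. The latter alternates strictly in sign. To see this, test it on a nonzero $F_1$ that vanishes at all points of the block except $t_{j-1}$ and $t_j$; this $F_1$ has the same sign at these two points. Adding a large constant multiple of the homogeneous solution gives $\psi$.

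Let $\sigma=\Delta/\sqrt{20\ln n}$. A spike of width $\sigma$ has value $n^{-10}$ at distance $\Delta$ from its center. For each block and each $j\in[d]$, we add such a spike, called a {\em wire}, with center $\mu_j$ between $t_{j-1}$ and $t_j$. Let $E_j=(z^2-1)e^{-z^2/2}$, where $z=(x-\mu_j)/\sigma$. We choose $\mu_j$ so that
\begin{equation}\label{eq:wire}
\psi_{j-1}E_j(t_{j-1})+\psi_jE_j(t_j)=0 .
\end{equation}
By the intermediate value theorem, this is possible with $\mu_j$ within $O(\sigma^2)$ of the midpoint. The wire is then $\Theta(n^{-10})$ at $t_{j-1}$ and $t_j$, and $E_j$ is $\Theta(n^{-10}\ln n)$ there. Let $f_2$ be the sum of $f_1$, all the wires, and one {\em spare} spike of width $\sigma$ centered at $2$.

The {\em probes} are the points $t_j$ and $\mu_j\pm\sigma$ of all blocks. Each probe $t$ has an {\em allowed set} $A_t$. It is $S_\ell/\psi_d$ at the last point $t_d$ of the block of $\ell$, and $\{0\}$ at all other probes.

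\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(a)] If the system is satisfiable, there is a tangent vector $F$ to $f_2$ with $|F|\le n^{11}$ such that $F(t)$ is within $n^{-8}$ of $A_t$ at every probe.
\item[(b)] If there is a tangent vector $F$ to $f_2$ with $|F|\le n^{13}$ such that $F(t)$ is within $n^{-2}$ of $A_t$ at every probe, then the system is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_1$ be the part of $F$ tangent to $f_1$. Write the part belonging to the $j$th wire of a block as $\alpha_jE_j+(a_j+b_jz)e^{-z^2/2}$. Every probe other than $t_{j-1}$, $t_j$ and $\mu_j\pm\sigma$ is at distance at least $2\Delta-o(1)$ from $\mu_j$. At such probes this part is at most $n^{-39}|F|\le n^{-26}$. The same bound holds for the spare spike at all probes. We absorb these contributions in the error terms below.

(a) Let $F_1$ encode a solution, so that $|F_1|\le n$. Choose $a_j,b_j=O(n)$ to cancel $F_1$ at $\mu_j\pm\sigma$, where $E_j$ vanishes. This affects the values at $t_{j-1}$ and $t_j$ by $o(n^{-8})$. Choose $\alpha_1,\dots,\alpha_d$ in turn so that $F_1+\sum_j\alpha_jE_j$ vanishes at $t_0,\dots,t_{d-1}$. Then $\alpha_j=O(n^{11}/\ln n)$. By \eqref{eq:psi} and \eqref{eq:wire}, $\psi_dF(t_d)=\ell(F_1)+o(n^{-8})$.

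(b) The probes $\mu_j\pm\sigma$ force $a_j,b_j=O(|F_1|+1)$. By \eqref{eq:psi} and \eqref{eq:wire},
\[
\sum_j\psi_jF(t_j)=\ell(F_1)+O\bigl((|F_1|+1)n^{-9}\bigr).
\]
So $\ell(F_1)$ is within $O(n^{-2}+|F_1|n^{-9})$ of $S_\ell$. The constraints on single variables now give $|F_1|=O(n)$, and all these distances are $O(n^{-2})$. Round the coefficients of $F_1$ to integers. Each $\ell$ then takes a value in $\frac1n\Z$ that is within $O(n^{-2})$ of $S_\ell$, and hence lies in $S_\ell$.
\end{proof}

\subsection{Forbidding a Value}

Let $G(z)=e^{-z^2/2}$. The next lemma describes a spike on top of a background $s$. If their total is prescribed at three points, then a lower bound at a fourth point forces $s$ away from zero.

\begin{lemma}\label{lem:gadget}
There are distinct reals $\zeta_1,\dots,\zeta_4$ and a constant $\nu>0$ with the following property. For small $|s|$, let $G_s$ be the exponential of the quadratic polynomial determined by $G_s(\zeta_i)=G(\zeta_i)-s$ for $i=1,2,3$. Then $G_s$ is $O(|s|)$-close to $G$, and
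\[
s+G_s(\zeta_4)-G(\zeta_4)=\nu s^2+O(|s|^3).
\]
\end{lemma}

\begin{proof}
Let $P(z)=8(z-1)^2$. By the intermediate value theorem, $P=1/G$ has solutions $\zeta_1\in(0,1)$, $\zeta_2\in(1,2)$, $\zeta_3>2$ and $\zeta_4<-\zeta_3$. Let $\mathcal I$ denote quadratic interpolation at $\zeta_1,\zeta_2,\zeta_3$. Then
\[
\ln G_s=\mathcal I[\ln(G-s)]=\ln G-sP-\tfrac12s^2\,\mathcal I[P^2]+O(|s|^3),
\]
where the error is in the coefficients. Exponentiate at $\zeta_4$, and use $G(\zeta_4)P(\zeta_4)=1$. This gives the expansion, with
\[
\nu=\tfrac12G(\zeta_4)\bigl(P^2-\mathcal I[P^2]\bigr)(\zeta_4)=32\,G(\zeta_4)\prod_{i\le3}(\zeta_4-\zeta_i)\cdot\sum_{i\le4}(\zeta_i-1).
\]
The product and the sum are both negative.
\end{proof}

\subsection{The Band}

Set
\[
\rho=n^{-3},\qquad\theta=n^{-40},\qquad\beta=n^{12}\theta,\qquad\omega=n^{-1000}.
\]
A value $\gamma\in\rho\Z\cap[-2n^2,2n^2]$ is {\em forbidden} at a probe $t$ if its distance from $A_t$ is at least $3\rho$. For the $j$th forbidden value at $t$, we add a spike of width $\omega$ centered at $c=t+jn^{-30}$, and call it a {\em guard}. Note that $|c-t|\le5n^{-25}$. Let $f$ be the sum of $f_2$ and all the guards, and let $k=O(n^5)$ be its number of terms. The function $f$ is $O(1)$ everywhere and $\Omega(1)$ on $[-1,3]$.

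The band $[\lo(x),\hi(x)]$ is $[(1-\beta)f(x),(1+\beta)f(x)]$, except on the following disjoint {\em special intervals}, each of length $\omega^2$:
\begin{center}
\begin{tabular}{ll}
Center of the interval & Band\\\hline
a probe $t$ & $f(x)+[-n^2\theta,\ n^2\theta]$\\
$c+\omega\zeta_i$ for $i\le3$, where the guard at $c$ has value $\gamma$ & $f(x)+\gamma\theta+[-n^{-100},\ n^{-100}]$\\
$c+\omega\zeta_4$, for the same guard & $f(x)+[\gamma\theta+2\nu(\rho\theta)^2,\ \beta]$
\end{tabular}
\end{center}
Note that $(\rho\theta)^2=n^{-86}$. Let $\viol(q)$ be the integral over $x$ of the distance from $q(x)$ to $[\lo(x),\hi(x)]$.

\begin{lemma}\label{lem:band}
\begin{enumerate}
\item[(a)] If the system is satisfiable and $|W-\int f|\le\theta$, then some sum $q$ with $k$ terms has $\int q=W$ and $\viol(q)\le\omega^4$.
\item[(b)] If some sum $q$ with at most $k$ terms has $\viol(q)\le\omega^3$, then the system is satisfiable.
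\end{enumerate}
\end{lemma}

For part (b) we need to know that $q$ has no term to spare.

\begin{claim}\label{cl:rigid}
Let $q$ be as in part (b). Then $q=f_2^{\theta F}+\sum_cq_c$, where $F$ is tangent to $f_2$ with $|F|=O(n^{12}/\sigma)$, and each $q_c$ is $o(1)$-close to the guard at $c$.
\end{claim}

\begin{proof}
We use two observations.

(i) Suppose that $w=o(1)$, and that a sum $g$ of mass $O(1)$ satisfies $\int_{c-w}^{c+w}g-\int_{c+w}^{c+3w}g\ge w$. Then $g$ has a term of width at most $w^{1/3}$ centered within $w^{1/4}$ of $c$. Indeed, the wider terms have total Lipschitz constant $O(w^{-2/3})$, and so contribute $O(w^{4/3})$. Narrow terms centered farther away contribute $\exp(-\Omega(w^{-1/6}))$. Note that for a spike of width $w$ at $c$, the difference of integrals exceeds $1.3w$.

(ii) Suppose that a term is within $o(w)$ of this spike in $L_1[c-w,c+w]$. Then it is $o(1)$-close to the spike. Indeed, after rescaling, any sequence of such terms has a subsequence that converges at three points, and the logarithm of a term is quadratic.

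\smallskip
{\em The guards.} The function $|q-f|$ is at most $O(\beta)f$ plus a function of integral at most $\omega^3$. So (i) applies at each guard with $w=\omega$, and gives a term $q_c$. These terms are distinct, since the guards are $n^{-30}$ apart. Half the mass of $q_c$ lies within $2\omega^{1/4}$ of $c$, so its mass is $O(\omega^{1/4})$. Let $q_2=q-\sum_cq_c$. It has no more terms than $f_2$, and $\|q_2-f_2\|_1=O(\beta)$.

\smallskip
{\em The other spikes.} In the same way, (i) with $w=\sigma$ gives distinct terms of $q_2$, each of mass $o(1)$, for the wires and the spare spike. The remainder $q_1$ has at most $\kappa$ terms, and $\|q_1-f_1\|_1=o(1)$. Along any sequence of such $q_1$ we may pass to a subsequence in which each term converges vaguely to a term, a point mass or zero. The limits sum to $f_1$. Distinct Gaussians are linearly independent, so the limits are the $\kappa$ spikes of $f_1$. Thus the terms of $q_1$ are $o(1)$-close to these spikes, and $q_1-f_1=o(1)$ uniformly.

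Let $\mu$ be the center of a spike of width $\sigma$. On $[\mu-\sigma,\mu+\sigma]$, the other narrow terms of $q_2$ and $f_2$ have mass $o(\sigma)$. By (ii), the term chosen for $\mu$ is $o(1)$-close to its spike. Hence $q_2=f_2^H$ with $|H|=o(1)$. In particular $q_2-f_2=o(1)$ uniformly, and (ii) shows in the same way that each $q_c$ is $o(1)$-close to its guard.

\smallskip
{\em The size of $H$.} Let $H_1$ be the part of $H$ tangent to $f_1$. Its norm in $L_1[3,4]$ is $\Omega(|H_1|)$, and the other parts of $H$ are $o(|H|)$ on $[3,4]$. By \eqref{eq:lin}, $|H_1|=O(\beta)+o(|H|)$. Averaging \eqref{eq:lin} in absolute value over $[\mu-\sigma,\mu+\sigma]$ shows that the coefficients of $H$ at $\mu$ are $O(\beta/\sigma+|H_1|)+o(|H|)$. Thus $|H|=O(\beta/\sigma)$, and we take $F=H/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
For a tangent vector $F$ to $f_2$ with $|F|\le n^{13}$, let $Y=f_2^{\theta F}-f_2$. This function is $O(n^{13}\theta/\sigma)$-Lipschitz. Together with \eqref{eq:lin}, this gives
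\begin{equation}\label{eq:Y}
Y(x)/\theta=F(t)+o(\rho)\qquad\text{for all $x$ within $5n^{-25}$ of a probe $t$.}
\end{equation}
For the guard at $c$ with value $\gamma$, let $s_c=Y(c)-\gamma\theta$. Near a guard or a probe, any term close to a different guard is smaller than every power of $n$.

(a) Take $F$ from Lemma~\ref{lem:linear}(a), and let
\[
q=f_2^{\theta F}+\sum_cG_{s_c}\bigl((x-c)/\omega\bigr).
\]
By \eqref{eq:Y}, we have $2\rho\theta\le|s_c|\le3n^2\theta$. On the special interval of a probe, $q-f=O(n\theta)$. On the first three special intervals of a guard, $q-f=\gamma\theta+O(\omega)$. On the fourth, Lemma~\ref{lem:gadget} gives $q-f=\gamma\theta+(\nu+o(1))s_c^2$. So $q$ lies in the band on all special intervals, with a margin of at least $n^{-100}/2$.

The mass of $q$ differs from $W$ by $O(n^{11}\theta)$. Correct it by multiplying the spare term by $1+O(n^{11}\theta/\sigma)$. This changes $q$ on the special intervals by less than $n^{-800}$. For all $|x|\le\ln n$ we now have $|q-f|=O(n^{11}\theta\ln^2n)f\le\beta f$. Outside this interval, $q$ and $\hi$ have mass $e^{-\Omega(\ln^2n)}$. Hence $\viol(q)\le\omega^4$.

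(b) Take $F$ and the terms $q_c$ from Claim~\ref{cl:rigid}. The function $q-f$ is $O(k/\omega)$-Lipschitz, and $\viol(q)\le\omega^3$. So at the center of each special interval, $q$ is within $O(k\omega)$ of the band.

Consider a guard. Its first three special intervals give $q_c(c+\omega\zeta_i)=G(\zeta_i)-s_c+O(n^{-100})$. Since $\ln q_c$ is quadratic, $q_c(c+\omega\zeta_4)=G_{s_c}(\zeta_4)+O(n^{-100})$. By Lemma~\ref{lem:gadget}, the fourth interval gives
\[
(\nu+o(1))s_c^2\ge2\nu(\rho\theta)^2-O(n^{-100}),
\]
and so $|s_c|\ge\rho\theta$. By \eqref{eq:Y}, $F(t)$ is at distance more than $\rho/2$ from every value forbidden at $t$. The special interval of the probe gives $|F(t)|\le n^2+1$. The multiple of $\rho$ nearest to $F(t)$ is thus in $[-2n^2,2n^2]$ and is not forbidden. So $F(t)$ is within $4\rho\le n^{-2}$ of $A_t$, and Lemma~\ref{lem:linear}(b) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}(b)}

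Cut $[-\lceil\ln n\rceil,\lceil\ln n\rceil]$ into cells of length $\omega^5$. Let $h_0$ equal $\lo$ and $\hi$ on alternate cells, and $0$ elsewhere. Let $\Gamma=\frac12\int(\hi-\lo)$. For any sum $q$ with at most $k$ terms,
\[
\int\tfrac12\bigl(|q-\lo|+|q-\hi|\bigr)=\Gamma+\viol(q).
\]
On the cells, $|q-h_0|$ differs from this integrand by $\pm\frac12\chi$ with alternating sign, where $\chi=|q-\lo|-|q-\hi|$. Let $K=O(1)$ be an upper bound on $\hi$. Then $\chi$ is a Lipschitz function of $\lo$, $\hi$ and the terms of $q$ truncated at height $K$. Each truncated term is unimodal, so $\chi$ has total variation $O(k)$. Its alternating integral is therefore $O(k\omega^5)$. Outside the cells, $\hi$ has mass $e^{-\Omega(\ln^2n)}$.

Approximate $h_0$ by a nonnegative rational constant on each cell, at a cost of $O(k\omega^5)$ in $L_1$. The resulting function $h_1$ satisfies
\[
\bigl|\,\|h_1-q\|_1-\Gamma-\viol(q)\,\bigr|\le\omega^4\qquad\text{for every sum $q$ with at most $k$ terms.}
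\]
Its mass $W=\Theta(1)$ is within $\theta$ of $\int f$, because the band is symmetric about $f$ outside the special intervals. Let $h=h_1/W$. By Lemma~\ref{lem:band},
\[
2W\inf_{q\in\G_k}\tv(h,q)\quad
\begin{cases}
\le\Gamma+2\omega^4&\text{if the graph is $3$-colorable,}\\
\ge\Gamma+\omega^3-\omega^4&\text{otherwise.}
\end{cases}
\]
So accuracy $\eps=\omega^4$ distinguishes the two cases.

All real numbers in the construction are needed to only $O(\log n)$ bits. Hence $h$ and $\Gamma$ can be computed in time polynomial in $n$, with an exponent independent of $\kappa$. An algorithm with running time $\poly(N,k,1/\eps)$ would thus decide $3$-colorability in time $O(n^{c_1})=O(3^{c_1V/(3\kappa)})$, where $c_1$ does not depend on $\kappa$. For large enough $\kappa$, this contradicts the Exponential Time Hypothesis.\qed

\end{document}
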